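# EFFICIENT ISOTONIC INVERSE ESTIMATORS FOR DECONVOLUTION WITH A DISCONTINUOUS KERNEL

Claude

*Autonomous unpublished manuscript*

A weighted isotonic inverse estimator is constructed for the distribution function in deconvolution problems whose kernel has bounded variation and at least one jump. If the distribution lives on a known compact interval, no other assumption on the kernel is needed. Unbounded supports are treated under further conditions. A cube root limit law is proved at all points where the distribution function has a positive derivative, apart from a countable set. For compact support and a kernel with finitely many monotone continuous pieces, a local lower bound is derived. The estimator attains the noise level in this bound if the distribution function is strictly increasing on the interval, and comes arbitrarily close to it otherwise.

*AMS subject classifications.* Primary 62G05; secondary 62E20.
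*Key words and phrases.* Convex minorant, cube root asymptotics, deconvolution, local asymptotic normality, weighted least squares.

## 1. Introduction

Noise densities with several discontinuities are common. A delay with a maximal duration typically has a density that jumps at both ends of its range, and a tabulated error distribution is a step function. Each jump carries information on the distribution of the hidden variable, and an estimator should use all of them.

Formally, we observe $Z_i=X_i+Y_i$, $i=1,\dots,n$, where all summands are independent. The $X_i$ have an unknown distribution function $F$, and the $Y_i$ have a known density $k$, the *kernel*. The observations have distribution function $G$ and density
$$g(z)=\int k(z-x)\,dF(x).$$
We wish to estimate $F(x_0)$ at a point where $F$ has a derivative $f(x_0)>0$.

Van Es, Jongbloed and van Zuijlen (1998), referred to below as EJZ, considered $F$ and $k$ on $[0,\infty)$. They estimated the primitive of $F$ by solving a Volterra equation, and took the slope $\tilde F_n$ of its convex minorant. For kernels with a jump at zero that are smooth on $(0,\infty)$, their Theorem 2 gives
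$$n^{1/3}\big(\tilde F_n(x_0)-F(x_0)\big)\to_{\mathscr D}\big(4f(x_0)\tau^2\big)^{1/3}V\tag{1}$$
with $\tau^2=g(x_0)/k(0)^2$. Here $V$ maximizes $W(t)-t^2$, for a standard two-sided Brownian motion $W$. This constant agrees with the lower bound of van Es (1991). Anevski (2026) extends the theorem to dependent data and other local shapes of $F$, for decreasing kernels with one jump.

With more jumps, EJZ point out that their estimator can be inefficient. For the uniform kernel, van Es and van Zuijlen (1996) give a convex minorant estimator with smaller variance. For the same kernel, van Es (2011) combines smoothed left and right inversions with estimated weights, which leads to the variance factor $F(x_0)(1-F(x_0))$. We know of no corresponding theory for general kernels.

Such a theory is developed here. In Section 2 we replace the Volterra inversion by a weighted least squares inversion. Section 3 shows that this inversion is stable and that its local behavior is governed by a quadratic minimization problem involving only the jumps of $k$. That problem defines a constant $\sigma^2$. Section 4 contains two theorems.

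Theorem 1 establishes (1) for **every kernel of bounded variation with a jump**, when $F$ lives on a known compact interval and $x_0$ lies outside a countable set. The kernel may be two-sided, it may have infinitely many jumps, and its Fourier transform may have zeros. The theorem also covers one-sided kernels with arbitrary $F$ on $[0,\infty)$. Under first moment conditions and a lower bound on the Fourier transform of $k$, it covers $F$ on the whole line. In each case a tuning constant brings $\tau$ arbitrarily close to $\sigma$.

Theorem 2 concerns kernels with finitely many monotone continuous pieces, in the compact model and in the model with the Fourier condition. It shows that the problem is locally at least as hard as estimating a monotone function in white noise of level $\sigma$. For these kernels and $F$ strictly increasing on its compact interval, one fixed procedure has $\tau=\sigma$. If such a kernel has no jump, the cube root rate cannot be attained locally uniformly. Section 5 explains the notion of efficiency and gives an example in which the gain over EJZ is exponentially large.

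Rates of convergence under zeros of the Fourier transform have been studied for densities by Meister (2007) and by Belomestny and Goldenshluger (2021). For minimax rates for smooth distribution functions, see Dattner, Goldenshluger and Juditsky (2011). Our concern is with limit laws and constants for monotone estimators. Isotonizing a linear inverse is the idea of EJZ, and our weights are those of Neyman's minimum chi-square method.

## 2. A weighted isotonic inverse estimator

The basic assumption is the following.

**CONDITION 1.** The density $k$ has bounded variation on $\mathbb R$ and at least one jump.

Take $k$ right continuous. Let $\mu=dk$, a finite signed measure, and put
$$\gamma(a)=\mu\{a\},\qquad A=\{a:\gamma(a)\ne0\}.$$
After shifting the observations we may assume that $0\in A$. Fubini's theorem gives $g=\mu*F$ and $G=k*F$.

We work in one of three models. Each specifies an interval $I$ on which $F$ is estimated, a set $D$ on which the data are used, and a number $\alpha$. Write $k^*(\xi)=\int e^{i\xi y}k(y)\,dy$.

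- **Model (a).** $F$ is concentrated on $I=[0,M]$. Here $D=\mathbb R$ and $\alpha=0$.
- **Model (b).** $F$ and $k$ are concentrated on $[0,\infty)$, and $k(0)>0$. Here $I=D=[0,M]$ for an arbitrary finite $M>0$, and $\alpha=0$.
- **Model (c).** $F$ is concentrated on $I=[0,\infty)$ or $I=\mathbb R$, both $F$ and $k$ have finite first moments, and $\inf_\xi(1+|\xi|)|k^*(\xi)|>0$. Here $D=\mathbb R$ and $\alpha=1$.

With $\kappa=\mu+\alpha k\,dy$, the equation to be inverted is $g+\alpha G=\kappa*F$.

Let $b=n^{-2/5}$, and let $B\Phi(x)=b^{-1}\int_{x-b}^x\Phi$. Denote the empirical distribution function by $\hat G_n$ and set
$$\hat g_n(z)=\frac{\hat G_n(z)-\hat G_n(z-b)}{b},\qquad y_n=\hat g_n+\alpha B\hat G_n .$$
Then $Ey_n=\kappa*BF$.

Put $I_n=[0,M+b]$ in Model (a) and $I_n=I$ otherwise. Functions in $L^2(I_n)$ and $L^2(D)$ are extended by zero. Define $T:L^2(I_n)\to L^2(D)$ by $Th=(\kappa*h)|_D$, and write $\mathbf 1=1_{[0,\infty)}$. In all three models $h_0=(BF-\mathbf 1)1_{I_n}$ is square integrable, and
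$$Ey_n-\kappa*\mathbf 1=Th_0\quad\text{on }D.\tag{2}$$

Given $\varepsilon_n>0$, let $\hat h_n$ minimize
$$\int_D\frac{(y_n-\kappa*\mathbf 1-Th)^2}{\hat g_n+\varepsilon_n}\,dz,\qquad h\in L^2(I_n).$$
The minimizer exists and is unique by Lemma 1 below. Put
$$H_n(x)=\int_0^x(\mathbf 1+\hat h_n)(s)\,ds .$$
The *weighted isotonic inverse estimator* $\tilde F_n$ is the right derivative of the convex minorant of $H_n$ on $I$. For unbounded $I$ this minorant is finite, because $H_n(x)=x_++O(|x|^{1/2})$. The estimator does not depend on the point $x_0$.

Model (b) is the setting of EJZ. There the fit is exact, and $\mathbf 1+\hat h_n$ is a difference quotient of their estimated primitive. In Model (a) the equation is typically overdetermined, and then the weights matter.

## 3. The convolution equation

Below, $C$ denotes finite constants that do not depend on $n$. The first lemma shows that one jump, wherever it is located, makes the inversion stable.

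**LEMMA 1.** *Under Condition 1, in each model, $\|h\|_2\le C\|Th\|_2$ for all $h\in L^2(I_n)$.*

**PROOF.** In Model (a) we use the Logvinenko–Sereda theorem [see Kovrijkine (2001), Theorem 1]. Suppose that a measurable set $\Omega$ meets all intervals of some fixed length in measure at least $\beta>0$. The theorem states that $\int|h^*|^2\le C\int_\Omega|h^*|^2$ for all $h\in L^2[0,M+1]$.

To find such a set, average the Fourier transform of $\mu$ as in Wiener's lemma:
$$\frac1{2R}\int_{t-R}^{t+R}\mu^*(\xi)\,d\xi=\gamma(0)+\int_{y\ne0}e^{ity}\frac{\sin Ry}{Ry}\,d\mu(y).$$
For large $R$ the last integral has modulus at most $|\gamma(0)|/2$, for all $t$. Since $|\mu^*|\le\|\mu\|$, the set $\Omega=\{|\mu^*|\ge|\gamma(0)|/4\}$ occupies a fraction at least $|\gamma(0)|/(4\|\mu\|)$ of every interval of length $2R$. Plancherel's identity now gives the claim.

In Model (b), choose $s>0$ with $\int_{(0,\infty)}e^{-sy}\,d|\mu|(y)\le k(0)/2$. Young's inequality gives $\|e^{-s\cdot}Th\|_2\ge\frac12k(0)\|e^{-s\cdot}h\|_2$, and the weight is bounded above and below on $[0,M]$.

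In Model (c), $|\kappa^*(\xi)|=(1+\xi^2)^{1/2}|k^*(\xi)|$ is bounded away from zero. □

The jumps link $x_0$ to other points. Let $\Lambda$ be the countable additive group generated by $A$, and put
$$L=x_0+\Lambda,\qquad L_I=L\cap I,\qquad L_D=L\cap D.$$
We call $x_0\in I$ *regular* if $L$ contains no atom of $F$ and no endpoint of $I$. All but countably many points of $I$ are regular. If $k$ has only one jump, every interior continuity point of $F$ is regular. For the rest of this section, Condition 1 holds, $x_0$ is regular and $f(x_0)>0$.

For $c\in\ell^2(L_I)$, extended by zero, and $0\le\varepsilon\le1$, define
$$\Gamma c(z)=\sum_{a\in A}\gamma(a)c(z-a),\qquad J_\varepsilon(c)=\sum_{z\in L_D}\frac{\Gamma c(z)^2}{g(z)+\varepsilon},$$
with $0/0=0$ and $r/0=\infty$ for $r>0$. The constants that govern the problem are given by
$$\sigma_\varepsilon^{-2}=\inf\{J_\varepsilon(c):c\in\ell^2(L_I),\ c(x_0)=1\},\qquad\sigma=\sigma_0.\tag{3}$$

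To connect $T$ with $\Gamma$, put $\delta=n^{-1/3}$. For a bounded measurable $\phi$ with compact support, write
$$\phi_{n,s}(x)=\delta^{-1/2}\phi\big((x-s)/\delta\big),\qquad\phi_n[c]=\sum_sc(s)\phi_{n,s}.$$
Suppose $\|\phi\|_2=1$. Any finite number of the $\phi_{n,s}$ are then orthonormal for large $n$. Let $N_n$ be an interval of length $O(\delta)$ containing $s$ and the support of $\phi_{n,s}$. For a finite signed measure $\nu$, the Cauchy–Schwarz inequality gives
$$(\nu*\phi_{n,s})^2(z)\le|\nu|(z-N_n)\,\big(|\nu|*\phi_{n,s}^2\big)(z).\tag{4}$$
If $\nu$ has no atoms, the first factor tends to zero uniformly in $z$, so $\|\nu*\phi_{n,s}\|_2\to0$. Consequently
$$\Big\|\kappa*\phi_{n,s}-\sum_{a\in A}\gamma(a)\phi_{n,s+a}\Big\|_2\to0.\tag{5}$$
The same holds for the reflection of $\kappa$, with $s-a$ in place of $s+a$. Since $\gamma$ is summable, the sum in (5) can be truncated with an error that is small uniformly in $n$.

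**LEMMA 2.** *We have $\|c\|_2\le C\|\Gamma c\|_2$. If $\varepsilon>0$, or if $\varepsilon=0$ and $A$ is finite, then $0<\sigma_\varepsilon<\infty$ and (3) has a unique minimizer $c_\varepsilon$. Put*
$$w_\varepsilon=\frac{\sigma_\varepsilon^2\,\Gamma c_\varepsilon}{g+\varepsilon},\qquad\tau_\varepsilon^2=\sum_{z\in L_D}w_\varepsilon(z)^2g(z).$$
*Then $\tau_\varepsilon>0$ and $\sigma\le\tau_\varepsilon\le\sigma_\varepsilon$. Moreover, $\sigma_\varepsilon\downarrow\sigma$ as $\varepsilon\downarrow0$.*

**PROOF.** For finitely supported $c$, (5) gives $\|T\phi_n[c]\|_2\to\|\Gamma c\|_2$, while $\|\phi_n[c]\|_2\to\|c\|_2$. The first claim follows from Lemma 1 and continuity. As $g\le\|k\|_\infty$, it implies $\|c\|_2^2\le CJ_\varepsilon(c)$.

For $a\in A$, the kernel is bounded away from zero on one side of $a$, and $F$ has mass arbitrarily close to $x_0$ on both sides. Hence $g(x_0+a)>0$. It follows that, in the stated cases, $J_\varepsilon$ is finite at the indicator $e$ of $x_0$.

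By Fatou's lemma, $J_\varepsilon$ is lower semicontinuous under pointwise convergence of bounded sequences. So a minimizer exists, and it is unique by the parallelogram law.

We have $\sum w_\varepsilon^2(g+\varepsilon)=\sigma_\varepsilon^2$. This gives $\tau_\varepsilon\le\sigma_\varepsilon$, with equality for $\varepsilon=0$. For $\varepsilon>0$ the normal equations are
$$\sum_{z\in L_D}w_\varepsilon(z)\Gamma c(z)=c(x_0),\qquad c\in\ell^2(L_I).\tag{6}$$
By Cauchy–Schwarz they imply $\tau_\varepsilon\ge\sigma$. Taking $c=e$ shows that $w_\varepsilon(x_0+a)\neq0$ for some $a\in A$, so $\tau_\varepsilon>0$.

Finally, as $\varepsilon\downarrow0$, $\sigma_\varepsilon^{-2}$ increases to a limit $m\le\sigma^{-2}$. If $m<\infty$, a subsequence of the $c_\varepsilon$ converges pointwise to some $c\in\ell^2(L_I)$, and $J_{\varepsilon'}(c)\le m$ for every $\varepsilon'>0$. Thus $J_0(c)\le m$, so $m=\sigma^{-2}$. □

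For vanishing $\varepsilon_n$ and for the lower bound we need a second condition.

**CONDITION 2.** The density $k$ is bounded, and $\mathbb R$ can be divided into finitely many intervals on each of which $k$ is continuous and monotone.

We consider two choices of $\varepsilon_n$.

- **(F)** $\varepsilon_n=\varepsilon\in(0,1]$ is fixed.
- **(V)** $\varepsilon_n=1/\log n$ and $\varepsilon=0$. This choice is made only in Model (a), under Condition 2, with $F$ strictly increasing on $I$.

From now on the data may come from distribution functions $F_n$ in the model that converge weakly to $F$. Write $g_n=\mu*F_n$ and $G_n=k*F_n$. Then
$$g_n(z_n)\to g(z)\quad\text{whenever }z_n\to z\in L.\tag{7}$$
Indeed, $F_n(z_n-y)\to F(z-y)$ unless $z-y$ is an atom of $F$. These exceptional $y$ form a countable set which, by regularity, is disjoint from $A$. So dominated convergence applies. The same argument applies to $Bg_n=\mu*BF_n$.

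Put $v_n=Bg_n+\varepsilon_n$ and $\|y\|_n^2=\int_Dy^2/v_n$. Let $R_ny$ be the minimizer of $\|y-Th\|_n$ over $h\in L^2(I_n)$. Since $v_n\le C$, Lemma 1 gives $\|h\|_2\le C\|Th\|_n$. Therefore
$$\|R_ny\|_2\le C\|y\|_n,\qquad\int_D(R_n^*u)^2v_n\le C\|u\|_2^2,\tag{8}$$
where $R_n^*$ is the adjoint for the unweighted inner products. The next lemma identifies the inverse near $x_0$.

**LEMMA 3.** *Assume (F) or (V). Let $\|\phi\|_2=1$ and $\psi_n=R_n^*\phi_{n,x_0}$. For every finite $S\subset L_D$,*
$$\int_D\big(\psi_n-\phi_n[w_\varepsilon1_S]\big)^2v_n\ \to\sum_{z\in L_D\setminus S}w_\varepsilon(z)^2\big(g(z)+\varepsilon\big).$$

**PROOF.** We compare the two functionals
$$Q_n(h)=\|Th\|_n^2-2\langle\phi_{n,x_0},h\rangle,\qquad Q(c)=J_\varepsilon(c)-2c(x_0)$$
by a $\Gamma$-convergence argument. If $h_n$ minimizes $Q_n$, then $\psi_n=Th_n/v_n$ and $Q_n(h_n)=-\|Th_n\|_n^2$. By (8) and Lemma 1, $\|Th_n\|_n$ and $\|h_n\|_2$ are bounded. The unique minimizer of $Q$ is $\sigma_\varepsilon^2c_\varepsilon$, and the minimum is $-\sigma_\varepsilon^2$.

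For finitely supported $c$ we have $Q_n(\phi_n[c])\to Q(c)$, and the infimum of $Q$ over such $c$ is $-\sigma_\varepsilon^2$. Under (F) this follows from (5), (7) and the continuity of $Q$. Under (V) it follows from Lemma 4 in the Appendix, applied to $BF_n$. Hence
$$\limsup Q_n(h_n)\le-\sigma_\varepsilon^2.\tag{9}$$

Every subsequence has a further subsequence along which $\langle h_n,\phi_{n,s}\rangle$ converges, to $c(s)$ say, for all $s\in L$. Bessel's inequality gives $c\in\ell^2(L)$, and $c$ vanishes outside $I$ by regularity. By the reflected form of (5) and dominated convergence,
$$\langle Th_n,\phi_{n,z}\rangle\to\Gamma c(z),\qquad z\in L_D.$$
By (7), $\int\phi_{n,z}^2v_n\to g(z)+\varepsilon$. Apply Cauchy–Schwarz on the eventually disjoint supports of finitely many $\phi_{n,z}$, and then let their number grow. This gives $\liminf\|Th_n\|_n^2\ge J_\varepsilon(c)$, so $\liminf Q_n(h_n)\ge Q(c)$.

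Comparison with (9) forces $c=\sigma_\varepsilon^2c_\varepsilon$. Along the whole sequence we therefore have
$$\|Th_n\|_n^2\to\sigma_\varepsilon^2,\qquad\langle Th_n,\phi_{n,z}\rangle\to w_\varepsilon(z)\big(g(z)+\varepsilon\big).$$
Expanding the square in the lemma gives the limit $\sigma_\varepsilon^2-\sum_Sw_\varepsilon^2(g+\varepsilon)$, as claimed. □

## 4. Asymptotic results

The first theorem gives the limit distribution, both for fixed $F$ and under local perturbations. The second shows that $\sigma$ cannot be lowered.

**THEOREM 1.** *Assume Condition 1 and one of the Models (a), (b), (c). Let $x_0$ be a regular point at which $F$ has a derivative $f(x_0)>0$. Put $\tau=\tau_\varepsilon$ under (F) and $\tau=\sigma$ under (V). Then*
$$n^{1/3}\big(\tilde F_n(x_0)-F(x_0)\big)\to_{\mathscr D}\big(4f(x_0)\tau^2\big)^{1/3}V .$$

*More generally, let the data come from $F_n$ in the model, with $F_n\to F$ weakly and, in Model (c), with bounded first absolute moments. Suppose that*
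$$n^{1/3}\big(F_n(x_0+tn^{-1/3})-F_n(x_0)\big)\to\theta(t),\qquad t\in\mathbb R,$$
*where $\theta$ is continuous and $\theta(\pm\infty)=\pm\infty$. Then $n^{1/3}(\tilde F_n(x_0)-F_n(x_0))$ converges in distribution to the right derivative $\Delta$ at zero of the convex minorant of*
$$X(t)=\tau W(t)+\int_0^t\theta(s)\,ds.$$

**PROOF.** We prove the general statement in four steps. Put $\xi_n=y_n-Ey_n$ and $\hat v_n=\hat g_n+\varepsilon_n$. Let $\hat R_n$ be the least squares operator with $\hat v_n$ in place of $v_n$. By (2), $\mathbf 1+\hat h_n-BF_n=\hat R_n\xi_n$ on $I_n$.

*Step 1: the estimated weights.* Direct calculation gives
$$E\|\hat g_n-Bg_n\|_2^2\le(nb)^{-1},\qquad nE\|\hat G_n-G_n\|_2^2\le E|Z_1|.\tag{10}$$
The second bound is used only in Model (c). It follows that $\|\xi_n\|_n=O_p(n^{-3/10}\sqrt{\log n})$.

The oscillation of the standardized uniform empirical process over intervals of length at most $Cb$ is $O_p(\sqrt{b\log n})$ [Stute (1982), Theorem 0.2]. The $G_n$ are uniformly Lipschitz, so the quantile transformation gives
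$$\rho_n:=\|v_n/\hat v_n-1\|_\infty=O_p\big(n^{-3/10}(\log n)^{3/2}\big).$$

Let $d_n=\hat R_n\xi_n-R_n\xi_n$. The normal equations of the two least squares problems yield
$$\int_D\frac{(Td_n)^2}{\hat v_n}=\int_D(\xi_n-TR_n\xi_n)\,Td_n\Big(\frac1{\hat v_n}-\frac1{v_n}\Big).$$
Since $\|\xi_n-TR_n\xi_n\|_n\le\|\xi_n\|_n$, we get $(1-\rho_n)\|Td_n\|_n\le\rho_n\|\xi_n\|_n$. Hence
$$\|d_n\|_2=O_p\big(n^{-3/5}\log^2n\big)=o_p(n^{-1/2}).\tag{11}$$

*Step 2: tightness.* For $x_0+t\delta\in I$, define
$$X_n(t)=n^{2/3}\big(H_n(x_0+t\delta)-H_n(x_0)-t\delta F_n(x_0)\big)=W_n(t)+\int_0^t\theta_n(s)\,ds,$$
where $\theta_n(s)=n^{1/3}(BF_n(x_0+s\delta)-F_n(x_0))$. The functions $\theta_n$ are nondecreasing. Since $b=o(\delta)$, they converge to $\theta$ locally uniformly.

Let $\phi^t=1_{(0,t]}$ for $t\ge0$ and $\phi^t=-1_{(t,0]}$ for $t<0$. Then $W_n(t)=\sqrt n\,\langle\phi^t_{n,x_0},\hat R_n\xi_n\rangle$. Write $W_n=W_n^1+W_n^2+W_n^3$ according to
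$$\hat R_n\xi_n=R_n(\hat g_n-Bg_n)+\alpha R_nB(\hat G_n-G_n)+d_n .$$
The second term occurs only in Model (c), where $\varepsilon$ is fixed. By (8), (10) and (11),
$$|W_n^j(t)-W_n^j(s)|\le\zeta_n^j\,|t-s|^{1/2},\qquad\zeta_n^2=O_p(1),\quad\zeta_n^3=o_p(1),\tag{12}$$
where the random factors $\zeta_n^j$, $j=2,3$, do not depend on $s,t$.

For $\psi\in L^2(D)$, put $B^*\psi(z)=b^{-1}\int_z^{z+b}\psi$ and
$$\nu_n(\psi)=\sqrt n\,\langle\psi,\hat g_n-Bg_n\rangle=n^{-1/2}\sum_{i=1}^n\big(B^*\psi(Z_i)-EB^*\psi(Z_i)\big).$$
Jensen's inequality gives $E\,B^*\psi(Z_1)^2\le\int\psi^2v_n$ and $\|B^*\psi\|_\infty^2\le(b\varepsilon_n)^{-1}\int\psi^2v_n$. Therefore
$$E\nu_n(\psi)^2\le\int\psi^2v_n,\qquad E\nu_n(\psi)^4\le\Big(3+\frac4{nb\varepsilon_n}\Big)\Big(\int\psi^2v_n\Big)^2.\tag{13}$$
As $W_n^1(t)=\nu_n(R_n^*\phi^t_{n,x_0})$, it follows from (8) that
$$E|W_n^1(t)-W_n^1(s)|^4\le C|t-s|^2$$
for all $s,t$ in the domain.

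By Kolmogorov's criterion, $W_n^1$ is tight on compact intervals, and $E\sup_{|t|\le r}|W_n^1(t)|^4\le Cr^2$. Apply Markov's inequality on the ranges $2^jK\le|t|\le2^{j+1}K$ and sum over $j\ge0$. Together with (12), this gives
$$\lim_{K\to\infty}\limsup_{n\to\infty}P\big(|W_n(t)|>|t|\text{ for some }|t|\ge K\big)=0.\tag{14}$$

*Step 3: the limit process.* Let $\phi$ be a step function with compact support and $\|\phi\|_2=1$. Let $\psi_n$ and $S$ be as in Lemma 3, and put $\chi_n=\phi_n[w_\varepsilon1_S]$.

The variables $B^*\chi_n(Z_i)$ are bounded by $C\delta^{-1/2}=o(\sqrt n)$, and their means are $O(\delta^{1/2})$. By (7) and $b=o(\delta)$, their second moments tend to $\sum_Sw_\varepsilon^2g$. Lindeberg's theorem gives
$$\nu_n(\chi_n)\to_{\mathscr D}N\Big(0,\sum_Sw_\varepsilon^2g\Big).$$
By (13) and Lemma 3, $\limsup E\nu_n(\psi_n-\chi_n)^2$ tends to zero as $S\uparrow L_D$. Hence $\nu_n(\psi_n)\to_{\mathscr D}N(0,\tau^2)$. By the Cramér–Wold device, the finite dimensional distributions of $W_n^1$ converge to those of $\tau W$.

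In Model (c), the $L^2$ and supremum norms of $\sqrt n\,B(\hat G_n-G_n)$ are $O_p(1)$. Thus
$$\sqrt n\,\big|\langle\psi_n,B(\hat G_n-G_n)\rangle\big|\le O_p(1)\big(\|\psi_n-\chi_n\|_2+\|\chi_n\|_1\big).$$
Here $\|\chi_n\|_1=O(\delta^{1/2})$, and Lemma 3 makes $\limsup\|\psi_n-\chi_n\|_2$ arbitrarily small. So $W_n^2(t)\to0$ in probability for each $t$, and by (12) the convergence is locally uniform.

We conclude that $X_n\to_{\mathscr D}X$ in the topology of locally uniform convergence.

*Step 4: the slope.* We use the switch relation of Groeneboom (1985). The variable $\Delta_n=n^{1/3}(\tilde F_n(x_0)-F_n(x_0))$ is the right derivative at zero of the convex minorant of $X_n$.

Fix $a\in\mathbb R$. Since $\theta_n$ is monotone and $\theta(\pm\infty)=\pm\infty$, we have $\int_0^t\theta_n-at\ge2|t|-C$ for all $t$ and all large $n$. By (14), $X_n(t)-at$ has a smallest minimizer $t_n$ with probability tending to one, and $t_n=O_p(1)$.

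A continuous Gaussian process whose increments all have positive variance almost surely has at most one minimizer [Kim and Pollard (1990), Lemma 2.6]. Thus $X(t)-at$, which tends to infinity as $|t|\to\infty$, has a unique minimizer $t(a)$, and $t_n\to_{\mathscr D}t(a)$. Also $t(a)\ne0$ almost surely, because $\liminf_{t\downarrow0}W(t)/t=-\infty$.

The number $a$ is a subgradient of the convex minorant at $t_n$. So, whenever $t_n$ exists,
$$\Delta_n<a\ \Longrightarrow\ t_n>0\ \Longrightarrow\ \Delta_n\le a,$$
and the same implications hold for $\Delta$ and $t(a)$. Therefore
$$\limsup P(\Delta_n<a)\le P(\Delta\le a),\qquad\liminf P(\Delta_n\le a)\ge P(\Delta<a)$$
for every $a$. This proves $\Delta_n\to_{\mathscr D}\Delta$.

For fixed $F$ we have $\theta(t)=f(x_0)t$. Brownian scaling then shows that $t(a)$ is distributed as $a/f(x_0)+(2\tau/f(x_0))^{2/3}V$. Since $V$ is symmetric, the first statement follows. □

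**REMARK 1.** If $\Gamma$ is onto, (6) determines $w_\varepsilon$ independently of $\varepsilon$. Then $\tau_\varepsilon=\sigma$ for every $\varepsilon>0$, and no tuning is needed. This happens in Model (c) with $I=\mathbb R$, where $\Gamma$ is a normal operator that is bounded below. It also happens whenever $k$ has a single jump, and then $\sigma^2=g(x_0)/\gamma(0)^2$. So Model (b) yields the limit law of EJZ for all one-jump kernels of bounded variation, without a Hölder condition.

**THEOREM 2.** *Assume Conditions 1 and 2 and Model (a) or (c). Let $x_0$ be regular, with $f=f(x_0)>0$. Let $\mathcal U$ be a finite set of compactly supported Lipschitz functions, containing $0$, such that $ft+u(t)$ is nondecreasing for each $u\in\mathcal U$.*

*Then there are distribution functions $F_{n,u}$ in the model that converge to $F$ in total variation, have bounded first absolute moments, and satisfy*
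$$n^{1/3}\big(F_{n,u}(x_0+tn^{-1/3})-F_{n,0}(x_0)\big)=ft+u(t)\tag{15}$$
*for each $t$ and all large $n$. The laws $P_{n,u}$ of the corresponding samples satisfy, under $P_{n,0}$ and jointly in $u$,*
$$\log\frac{dP_{n,u}}{dP_{n,0}}\to_{\mathscr D}\frac1\sigma\int u\,dW-\frac1{2\sigma^2}\int u^2.\tag{16}$$

*In particular, for a suitable two-point set $\mathcal U$ and all estimators $\hat\vartheta_n$,*
$$\liminf_{n\to\infty}\max_{u\in\mathcal U}P_{n,u}\Big(n^{1/3}|\hat\vartheta_n-F_{n,u}(x_0)|\ge\tfrac12(4f\sigma^2)^{1/3}\Big)>\tfrac15.\tag{17}$$

*If instead, in Model (a), $k$ satisfies Condition 2 and has no jump, then (15) and (16) hold with $1/\sigma=0$. In that case (17) holds with any prescribed threshold, for a suitable $\mathcal U$.*

**PROOF.** First suppose that $F$ is strictly increasing on $I$, and fix a finitely supported $c$ on $L_I$ with $c(x_0)=1$. Let $U_s=[s-n^{-1/4},s+n^{-1/4}]$ and define
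$$dF_{n,0}=a_n1_{U_{x_0}^c}\,dF+f1_{U_{x_0}}\,dx+n^{1/8}\sum_{s\ne x_0,\ c(s)\ne0}1_{U_s}\,dx,$$
where $a_n\to1$ is a normalizing constant. Put $F_{n,u}=F_{n,0}+n^{-1/2}u_n[c]$.

Near $s$, this perturbation has the bounded derivative $c(s)u'((x-s)/\delta)$. So, for large $n$, $F_{n,u}$ is a distribution function on $I$. It satisfies (15) for $|t|\le n^{1/12}$. It converges to $F$ in total variation, and its first absolute moment converges as well.

The density of an observation is $g_{n,0}(1+n^{-1/2}q_{n,u})$, where $q_{n,u}=(\mu*u_n[c])/g_{n,0}$. Under $P_{n,0}$ we have $Eq_{n,u}(Z_1)=0$. Lemma 4(i) and polarization give
$$\|q_{n,u}\|_\infty=O(\delta^{-1/2})=o(\sqrt n),\qquad Eq_{n,u}(Z_1)q_{n,\tilde u}(Z_1)\to J_0(c)\int u\tilde u .$$
Expand the logarithm to second order. Lindeberg's theorem for the linear term and Chebyshev's inequality for the quadratic term give (16), with $J_0(c)$ in place of $\sigma^{-2}$. This construction did not use differentiability of $F$.

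For general $F$, let $F^j=(1-\eta_j)F+\eta_j\Pi_j$, where $\eta_j\to0$ and $\Pi_j$ has a positive density on $I$. The point $x_0$ is regular for $F^j$. Let $g^j$ and $J^j$ be the corresponding versions of $g$ and $J_0$. We will choose these objects so that the $F^j$ have bounded first absolute moments and
$$J^j(c^j)\to\sigma^{-2}\tag{18}$$
for some finitely supported $c^j$ with $c^j(x_0)=1$. Applying the first construction to $(F^j,c^j)$, with the same number $f$, and letting $j=j_n\to\infty$ slowly enough then proves (15) and (16).

Since $g^j\le g+\eta_j\|k\|_\infty$, Lemma 2 gives $\liminf J^j(c^j)\ge\sigma^{-2}$ for any such choice. By Lemma 4(ii), it therefore suffices to find $c^j$ of *bounded* support with $c^j(x_0)=1$ and $\limsup J^j(c^j)\le\sigma^{-2}$.

In Model (a), take $\Pi_j$ uniform and $c^j=c_0$, the minimizer in (3). Then $J^j(c_0)\le\sigma^{-2}/(1-\eta_j)$.

In Model (c), choose $r$ with $A\subset[-r,r]$ and put
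$$m(R)=\sum_{R-2r\le|s|\le R}c_0(s)^2.$$
As $\sum_{R\in\mathbb N}m(R)<\infty$, there are $R_j\to\infty$ with $R_jm(R_j)\to0$. Let $c^j=c_01_{[-R_j,R_j]}$ and $\eta_j=1/R_j$. Give $\Pi_j$ a density proportional to $e^{-||x|-R_j|}$ on $I$. The first absolute moments of $F^j$ are then bounded.

We have $\Gamma c^j=\Gamma c_0$ for $|z|\le R_j-r$, and $\Gamma c^j=0$ for $|z|>R_j+r$. On the remaining zone, $\sum(\Gamma c^j)^2\le Cm(R_j)$. For large $j$, also $g^j\ge\eta_j/C$ at the points of this zone where $\Gamma c^j\neq0$. Hence
$$J^j(c^j)\le\frac{\sigma^{-2}}{1-\eta_j}+CR_jm(R_j),$$
which proves (18). If $k$ has no jump, then $\Gamma=0$, and we simply take $\Pi_j$ uniform and $c^j=e$.

Finally, take $\mathcal U=\{0,u\}$ with $u(t)=f\cdot(s-|t|)_+$. The two values of $n^{1/3}F_{n,u}(x_0)$ differ by $fs$. The sum of the two probabilities of an error of at least $fs/2$ is therefore at least $\int\min(dP_{n,0},dP_{n,u})$. By (16), this tends to $2P(N(0,1)>d/2)$, where
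$$d^2=\sigma^{-2}\int u^2=\frac{2f^2s^3}{3\sigma^2}.$$
The choice $fs=(4f\sigma^2)^{1/3}$ gives $d/2=\sqrt{2/3}$, and $P(N(0,1)>\sqrt{2/3})>1/5$. Without jumps, $d=0$ for every $s$. □

## 5. Discussion

The right side of (16) is the log likelihood ratio in the model
$$dX(t)=\big(ft+u(t)\big)\,dt+\sigma\,dW(t),\qquad u\in\mathcal U.$$
Thus any limit behavior of an estimator along the $F_{n,u}$ can be reproduced by a randomized estimator in this white noise model [van der Vaart (1998), Chapter 9]. Theorem 1 applies to these same sequences. When $\tau=\sigma$, it shows that $\tilde F_n(x_0)$ behaves exactly like the isotonic regression estimator in that model.

This is the sense in which the estimator is efficient: the inversion introduces no avoidable noise. As in EJZ, the upper and lower bounds then depend on $k$ and $F$ in the same way. We do not claim that the convex minorant is the best procedure within the white noise model.

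For two jumps the constant is explicit. In Model (a), let $k$ have bounded variation, be continuous on $[0,1)$ and vanish elsewhere. Suppose that $k(0)>0$ and $\beta=k(1-)/k(0)>0$. The sequences $r_j=\Gamma c(x_0+j)$ with $c(x_0)=1$ are exactly those that vanish for $x_0+j\notin(0,M+1)$ and satisfy
$$\sum_{j\le0}\beta^{-j}r_j=k(0)=-\sum_{j\ge1}\beta^{-j}r_j .$$
Cauchy–Schwarz gives $\sigma^{-2}=s_-^{-2}+s_+^{-2}$, where
$$s_-^2=\frac1{k(0)^2}\sum_{j\le0}\beta^{-2j}g(x_0+j),\qquad s_+^2=\frac1{k(0)^2}\sum_{j\ge1}\beta^{-2j}g(x_0+j).$$
The constant that Remark 2 of EJZ gives for their estimator is $s_-^2$. If $\beta>1$, $F$ is uniform on $[0,M]$ and $x_0>1$, then
$$s_-^2/\sigma^2\ge(\beta^2-1)\beta^{2\lfloor x_0\rfloor-2}.$$
So the gain grows exponentially with $x_0$.

For the uniform kernel, the formula gives $\sigma^2=F(x_0)(1-F(x_0))$. This is the factor found by van Es (2011). It also appears in a conjecture of Groeneboom and Jongbloed (2025) on the maximum likelihood estimator, which we do not study here.

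The efficiency statement has three limits. The interval $I$ is taken as known, and $\sigma$ may depend on it. The sequences in Theorem 2 are steep near the other points of $L_I$, so prior smoothness information at those points could lower the bound. Finally, Model (b) discards the observations above $M$ and is not covered by Theorem 2.

## APPENDIX

We prove the facts used for $\varepsilon=0$, where the weight $1/g$ is unbounded.

**LEMMA 4.** *Assume Condition 2 and $D=\mathbb R$. Let $F$ be strictly increasing on $I$, and let $x_0$ be regular. Let $F_n\to F$ weakly and $0\le\varepsilon_n\to0$.*

*(i) If $c$ is finitely supported on $L_I$, and $\phi$ is bounded with compact support and $\|\phi\|_2=1$, then $|\mu*\phi_n[c]|\le C\delta^{-1/2}g_n$ for large $n$, and*
$$\int\frac{(\mu*\phi_n[c])^2}{g_n+\varepsilon_n}\to J_0(c)<\infty.$$

*(ii) If $c\in\ell^2(L_I)$ has bounded support and $J_0(c)<\infty$, then $J_0(c-c1_S)\to0$ as finite sets $S$ increase to $L_I$.*

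**PROOF.** Let $I^\circ$ be the interior of $I$. We first show that, for each compact interval $U\subset I^\circ$ and all large $n$,
$$|\mu|(z-U)\le Cg_n(z),\qquad z\in\mathbb R.\tag{19}$$

For all sufficiently small $\eta>0$ and every $y$, we have $k\ge k(y)/2$ on at least one of $(y-\eta,y)$ and $(y,y+\eta)$. To see this, move from $y$ in the direction in which $k$ increases on its monotone piece. If that piece ends within distance $\eta$, move in the other direction and use the one-sided limit of $k$ at the endpoint. This limit is at least $k(y)$, and there are only finitely many endpoints. Consequently
$$g_n(z)\ge\tfrac12k(z-x)\min\Big\{\int_{(x-\eta,x)}dF_n,\ \int_{(x,x+\eta)}dF_n\Big\}.$$
Let $U'\subset I^\circ$ be a compact interval containing $U$ in its interior, and take $\eta$ small. For $x\in U'$, both intervals contain an open cell of a fixed finite grid in $I$. By the portmanteau theorem, the minimum is bounded away from zero, uniformly in $x\in U'$ and in large $n$. Condition 2 also gives $|\mu|(z-U)\le C\sup_{x\in U'}k(z-x)$. This proves (19).

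Taking $F_n=F$ in (19) shows that $g$ is bounded away from zero on compact subsets of the open set $O=I^\circ+A$. By regularity, $\Gamma c$ vanishes outside $O$ for every $c$.

(i) The pointwise bound follows from (19). Let $\mu_c$ be the nonatomic part of $\mu$, and write
$$\mu*\phi_n[c]=\phi_n[\Gamma c]+\mu_c*\phi_n[c].$$
The function $\Gamma c$ has finite support in $O$. By (7), the integral for the first term alone tends to $J_0(c)<\infty$.

For the second term, fix $s\in L_I$. By (4),
$$\int\frac{(\mu_c*\phi_{n,s})^2}{g_n}\le\int\sup_{x\in N_n}\frac{|\mu_c|(x+y-N_n)}{g_n(x+y)}\,d|\mu_c|(y).$$
Apply (19) with $U$ a compact neighborhood of $s$. It shows that the ratio is bounded. For $y$ in the support of $|\mu_c|$, it also shows that the denominator stays away from zero, since $x+y-U$ contains a fixed neighborhood of $y$. The numerator tends to zero uniformly. Dominated convergence and the triangle inequality prove (i).

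(ii) Let $\eta>0$ be smaller than the distance between any two points of $A$. Suppose that $z\in O$ lies within distance $\eta$ of a point $z_*\in\partial O$, say with $z_*<z$. If $z\in a+I^\circ$, the left endpoint of $a+I$ must lie in $[z_*,z)$. At most one $a\in A$ has this property.

So at such points $z$ the sum defining $\Gamma c(z)$ has at most one nonzero term, and $|\Gamma(c-c1_S)(z)|\le|\Gamma c(z)|$. Their contribution to $J_0(c-c1_S)$ tends to zero by dominated convergence.

All other contributing points lie in a fixed compact subset of $O$, where $g$ is bounded away from zero. Their contribution is at most $C\|c-c1_S\|_2^2$, which also tends to zero. □
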